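\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,parskip,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Id}{\mathrm{Id}}

\title{\textsc{Worst and typical memories in abstractions of uniformly ergodic stochastic systems}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Banse, Delimpaltadakis, Laurenti, Mazo and Jungers abstract a stochastic system by a Markov chain with memory $\ell$ on $n$ cells. We determine, up to logarithmic factors, the best total variation guarantee that their method admits for systems satisfying a Doeblin condition with mixing time $t$. The initial law is at most twice the invariant law, and the error is maximized over all horizons $k\ge\ell$. Let $\Lambda=\min\{1,t^2\log n/L\}$. We show that the $K$-th largest error among the memories $L\le\ell<2L$ has worst-case order $\min\{\Lambda,\sqrt{t\Lambda/K}\}$, up to a factor $\log^2L$. The upper bound holds for all parameters. The lower bound holds for $C\le t\le L\le n^{t/C}$ and $K\le L/32$, with $C$ an absolute constant, and uses non-reversible systems. In this range, and for $L\ge t^2\log n$, a prescribed memory therefore has worst-case error about $t^2\log n/L$, whereas a random memory has worst-case mean error about $t^{3/2}\sqrt{\log n}/L$. In particular, with only two cells, a memory of order $t^2/\log t$ can produce a constant error at a horizon where the memoryless abstraction is almost exact.
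\end{abstract}

\section{Introduction}

A Markov process observed through a finite partition is usually not Markov. Banse et al.~\cite{Banse} account for this with abstractions that remember the last $\ell$ visited cells. They bound the total variation error through spectral data of a lifted transfer operator, and their experiments show a benefit from memory. They also report that their bounds frequently exceed one. They ask for an analysis in the $1$-norm, and for classes of systems on which more memory is sure to help.

The size of the abstraction is exponential in $\ell$, so one would like to know how much memory a given accuracy requires. A natural guess is a small multiple of the mixing time $t$, after which the system has forgotten its initial state. This guess is wrong. The abstraction may recall the initial state long after the system has forgotten it. We call this effect an \emph{echo}, and we quantify both its size and the number of memories at which it can occur.

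\paragraph{Contributions}
We consider systems with a Doeblin condition at time $t$, $n$ cells and a bounded initial density. Let $\err_\ell$ be the largest error over the horizons $k\ge\ell$. We prove that
\[
\err_\ell=O\Big(\frac{t^2\log n}{\ell}\Big),\qquad
\sum_{\ell\ge L}\err_\ell^2=O\Big(\min\Big\{t,\frac{t^3\log n}{L}\Big\}\Big).
\]
Our main contribution is a family of examples showing that, for $C\le t\le L\le n^{t/C}$, these two inequalities are essentially the only constraints on the $K$-th largest error in $[L,2L)$, for each $K\le L/32$. One choice of parameters concentrates the error on a prescribed memory. Another gives a single system with a smaller error at a constant fraction of all memories in $[L,2L)$. Up to logarithms, the exponent of the mixing time for $L\ge t^2\log n$ is $2$ in the first case and $3/2$ in the second.

\paragraph{Related work}
The analysis in \cite{Banse} builds on the spectral theory of Markov state models \cite{Sarich}. The closest quantitative results that we know of concern prediction. Sharan et al.~\cite{Sharan} show that a window of $\ell$ true observations predicts the next one with average Kullback--Leibler loss at most $I/\ell$, where $I$ is the mutual information between past and future. They also show that this rate, and the corresponding total variation rate $\sqrt{I/\ell}$, are sharp. Han et al.~\cite{Han} use a similar memory term, and Park and Tu~\cite{Park} treat continuous states and $H$-step prediction, with a bound linear in $H$. An abstraction is fed its own outputs, and adding up prediction losses gives a bound that grows with the horizon. Conversely, a poor predictor may have exact marginals, so prediction lower bounds do not apply to our error. Finite windows have also been analyzed under filter stability \cite{Kara}, which we do not assume. Feng and Meng~\cite{Feng} count the bits needed by a general recursive generator of a fixed positive hidden Markov model.

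Several ingredients are classical. Monotone entropy bounds for functions of Markov chains go back to Birch~\cite{Birch}, and controlling by entropy the drift of a martingale in an enlarged filtration goes back to Yor~\cite{Yor}. Our examples disclose increments of a hidden sequence, like the standard examples of unstable filters and the differenced white noise, whose partial autocorrelation decays as $1/\ell$.

\paragraph{Outline}
Section~\ref{sec:problem} states the problem and Section~\ref{sec:prelim} collects tools. Section~\ref{sec:echo} builds the examples, Section~\ref{sec:bounds} states the bounds, and Section~\ref{sec:conclusion} discusses what remains open. The proofs are in Appendix~\ref{sec:proofs}.

\paragraph{Notations}
We write $[n]=\{1,\dots,n\}$ and $Y_a^b=(Y_a,\dots,Y_b)$. The indicator of $A$ is $\chi_A$, and $\TV(\lambda,\lambda')=\sup_A|\lambda(A)-\lambda'(A)|$. Entropy and mutual information are denoted by $\mathsf H$ and $I$, and $\log$ is the natural logarithm. Vectors carry the Euclidean norm and matrices the operator norm. We regard $\mathbb C^d$ as the real Euclidean space $\mathbb R^{2d}$.

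\section{Problem formulation}\label{sec:problem}

\subsection{System description}

A system consists of a Markov chain $(X_k)$ on a Borel subset of a Euclidean space, an initial law $\lambda_0$, and an output $Y_k=h(X_k)$ in an alphabet of $n\ge2$ letters. The cells are $A_i=h^{-1}(i)$. We write $\tau_k$ for the $k$-step kernel, $\mu$ for the invariant law and $\lambda_k$ for the law at time $k$.

\begin{assumption}[Mixing time]\label{ass:mix}
For an integer $t\ge1$, one has $\tau_t(\cdot\,|x)\ge\frac12\mu$ for every state $x$.
\end{assumption}

\begin{assumption}[Initial density]\label{ass:init}
The density $v_0=\mathrm d\lambda_0/\mathrm d\mu$ exists and is bounded.
\end{assumption}

By invariance, the inequality in Assumption~\ref{ass:mix} persists at all later times. We put $v_k=\mathrm d\lambda_k/\mathrm d\mu$. Let $\mathcal S(n,t)$ be the class of systems that satisfy both assumptions with $\|v_0\|_\infty\le2$, and in which every finite output word has positive stationary probability. This positivity is required in \cite[Assumption~3]{Banse}; our upper bounds do not need it. Throughout, $\Prob$ and $\E$ refer to the \emph{stationary} chain.

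\subsection{Problem statement}

We recall the abstraction of \cite[Algorithm~1]{Banse}. The block $\tilde Y_0^{\ell-1}$ has the true law of the first $\ell$ outputs under $\lambda_0$. Each later letter is drawn given the preceding $\ell$ letters, using the stationary conditional law of $Y_\ell$ given $Y_0^{\ell-1}$. The returned law $\tilde\lambda_{\ell,k}$ is the mixture of the measures $\mu(\cdot\,|A_i)$, weighted by the law of $\tilde Y_k$.

For $k<\ell$ the cell probabilities are exact. As in the theorems of \cite{Banse}, we therefore consider $k\ge\ell$, and set
\[
\err_\ell=\sup_{k\ge\ell}\TV(\lambda_k,\tilde\lambda_{\ell,k}).
\]

\begin{problem}
Determine $\mathsf E_K(n,t,L)$, the supremum over $\mathcal S(n,t)$ of the $K$-th largest of the numbers $\err_L,\dots,\err_{2L-1}$.
\end{problem}

The case $K=1$ describes the worst memory, and $K$ proportional to $L$ describes typical memories.

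\paragraph{Approach}
For the upper bounds, we erase the oldest letters of the initial window, $t$ at a time, and bound the effect of each erasure by mutual informations. For the lower bounds, we construct systems whose error, as a function of the memory, follows a trigonometric polynomial that we are free to design.

\section{Preliminaries}\label{sec:prelim}

\subsection{Abstractions as conditional expectations}

Define
\begin{equation}\label{eq:phi}
\phi_{\ell-1}=\E[v_0(X_0)\,|\,Y_0^{\ell-1}],\qquad
\phi_u=\E[\phi_{u-1}\,|\,Y_{u-\ell+1}^u]\quad(u\ge\ell).
\end{equation}
Then $\phi_u$ is the density of the law of $\tilde Y_{u-\ell+1}^u$ with respect to the stationary block law. Indeed, appending a letter with the stationary conditional law preserves the density, and dropping the oldest letter takes a conditional expectation. This is the Galerkin representation of \cite[Proposition~1]{Banse}. Under Assumption~\ref{ass:init}, windows of zero stationary probability are never visited.

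\subsection{Mixing and information}

\begin{lemma}\label{lem:info}
Let Assumptions~\ref{ass:mix} and~\ref{ass:init} hold, and put $\mathcal I=2t\log n$.

(a) One has $\lambda_k\ge(1-2^{-\lfloor k/t\rfloor})\mu$. Almost surely, $v_k$ takes its values in an interval of length $\|v_0\|_\infty2^{-\lfloor k/t\rfloor}$.

(b) For integers $a<b\le s\le u$,
\[
I(Y_u;X_s\,|\,Y_b^{u-1})\le\frac{\mathcal I}{u-s+1},\qquad
I(Y_a^{b-1};X_s\,|\,Y_b^u)\le\frac{(b-a)\,\mathcal I}{s-b+2}.
\]
\end{lemma}

\subsection{Three classical facts}

\emph{Large sieve} \cite{MV}. If the real numbers $x_j$ are $\delta$-separated modulo one, then for all complex $\theta_r$,
\[
\sum_j\Big|\sum_{r=1}^R\theta_re^{2\pi\mathrm irx_j}\Big|^2\le(R+\delta^{-1})\sum_{r=1}^R|\theta_r|^2.
\]

\emph{Triangular truncation} \cite{KP}. Let $\mathcal T$ set to zero the entries below the diagonal of an $R\times R$ matrix. Then $\|\mathcal TM\|\le(1+\lceil\log_2R\rceil)\|M\|$.

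\emph{Rudin--Shapiro polynomials} \cite{Rudin}. If $R$ is a power of two, there are polynomials $Q_1,Q_2$ of degree $R-1$, with all coefficients $\pm1$, such that $|Q_1(z)|^2+|Q_2(z)|^2=2R$ for $|z|=1$.

\section{Systems with an echo}\label{sec:echo}

\subsection{Construction}

Fix integers $n\ge2$, $m\ge5$, $L\ge100m$ and $d$, and a real number $\kappa$, such that
\begin{equation}\label{eq:param}
1\le d\le\min\Big\{\frac{L}{20m},\frac{m\log n}{84\log L}\Big\},\qquad\kappa\ge\frac1d.
\end{equation}
Fix also an orthogonal map $U$ of $\mathbb R^{2d}$ and a unit vector $\nu$, and let $S=\nu\nu^\top+\kappa\Id$.

Time is divided into cycles. To cycle $j$ we attach a length $R_j$, a sign $\sigma_j$ and a pair $(b_j,\xi_j)$. These three objects are independent of each other and across cycles. The length is uniform on $\{10m+1,\dots,20m\}$, and $\sigma_j$ is uniform on $\{\pm1\}$. The bit $b_j$ is uniform on $\{\pm1\}$, and $\xi_j\sim\mathcal N(b_jS^{-1}\nu,S^{-1})$ given $b_j$. Thus $(b_j,\xi_j)$ has density proportional to
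\begin{equation}\label{eq:density}
\exp\big(b\langle\nu,\xi\rangle-\tfrac12\langle\xi,S\xi\rangle\big).
\end{equation}
Let $Z_j=U^{-R_j}\xi_{j+1}-\xi_j$. Obtain $\hat Z_j$ by rounding each coordinate to a nearest point of $L^{-6}\mathbb Z\cap[-L^3,L^3]$.

We use the alphabet $F=\{\pm1,\dots,\pm\lfloor n/2\rfloor\}$. A \emph{codeword} is a word $(a_1,-a_1,\dots,a_m,-a_m)$ over $F$ with $a_1=1$ and $a_2=-1$. There are $|F|^{m-2}\ge n^{m/4}$ codewords, while $(R_j,\hat Z_j)$ takes at most $10m(2L^9+1)^{2d}\le L^{21d}$ values. By \eqref{eq:param}, we can fix an injective encoding of $(R_j,\hat Z_j)$ as a codeword $W_j$. During cycle $j$ the system emits:
\begin{enumerate}
\item a \emph{display}, which consists of $m$ copies of $b_j$;
\item a \emph{link}, which consists of $W_j$, the alternating word $1,-1,1,\dots$ of length $R_j-5m$, and $W_j$ again, with every letter multiplied by $\sigma_j$.
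\end{enumerate}

The state is $(b_j,\xi_j,b_{j+1},\xi_{j+1},\sigma_j,R_j,i)$, where $0\le i<R_j$ is the position in the cycle. This is a Markov chain. Under its invariant law $\mu$, each admissible pair $(R,i)$ has probability $1/(10m\bar R)$, where $\bar R$ is the mean cycle length. The other coordinates are independent of this pair and have their original law. We take $v_0=1+\sgn h$, which is a probability density by symmetry.

\begin{proposition}\label{prop:mix}
There is an absolute constant $C_0\ge100$ such that the system satisfies Assumption~\ref{ass:mix} for every $t\ge C_0m$.
\end{proposition}

\subsection{The echo}

In the stationary system, let cycle $0$ contain time $0$, and let $s_j$ be the starting time of cycle $j$. The links disclose, up to rounding, the vectors $U^{-s_j}\xi_j$ modulo one common translation. This unknown translation makes the two bits just outside a window dependent \emph{given} the window, although they are independent. The abstraction makes them independent given the window, and thereby correlates them. The random cycle lengths make the system mix, while $U$ keeps track of the exact elapsed time.

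To quantify the effect, put $\nu_j=U^{-s_j}\nu$ and
\[
G_N=\sum_{j=0}^N\nu_j\nu_j^\top,\qquad H_N=(N+1)\kappa\Id+G_N,\qquad J_N=\langle\nu_0,H_N^{-1}\nu_N\rangle.
\]
Let $\mathcal A_k$ be the event that times $0$ and $k$ both lie in displays. Let $N(k)$ be the index of the cycle containing time $k$.

\begin{proposition}\label{prop:echo}
Let $L\le\ell<2L$ and $k=\ell+2m$. There is a function $w$ of $(s_j)$, with values in $[e^{-2},4]$, such that
\[
\Big|\int\sgn h\,\mathrm d(\lambda_k-\tilde\lambda_{\ell,k})-\E\big[\chi_{\mathcal A_k}\,w\,J_{N(k)}\big]\Big|\le8L^{-3}.
\]
\end{proposition}

\section{Total variation bounds}\label{sec:bounds}

In this section all parameters are positive integers, $n\ge2$, and
\[
\Lambda=\min\Big\{1,\frac{t^2\log n}{L}\Big\}.
\]
The letters $c$ and $C$ denote positive absolute constants.

\begin{theorem}[Guarantees]\label{thm:upper}
Under Assumptions~\ref{ass:mix} and~\ref{ass:init}, for every $L\ge1$,
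\[
\sup_{\ell\ge L}\err_\ell\le240\,\|v_0\|_\infty\,\Lambda,\qquad
\sum_{\ell\ge L}\err_\ell^2\le50\,\|v_0\|_\infty^2\,t\Lambda.
\]
\end{theorem}

\begin{theorem}[A prescribed memory]\label{thm:one}
If $C\le t\le\ell\le n^{t/C}$, then some system in $\mathcal S(n,t)$ satisfies
\[
\err_\ell\ge c\,\min\Big\{1,\frac{t^2\log n}{\ell\log\ell}\Big\}.
\]
\end{theorem}

\begin{theorem}[Many memories]\label{thm:many}
If $C\le t\le L\le n^{t/C}$ and $K\le L/32$, then some system in $\mathcal S(n,t)$ satisfies
\[
\err_\ell\ge\frac{c}{\log^2L}\min\Big\{\Lambda,\sqrt{\frac{t\Lambda}{K}}\Big\}
\]
for at least $K$ memories $\ell\in[L,2L)$.
\end{theorem}

\begin{corollary}\label{cor:main}
If $C\le t\le L\le n^{t/C}$ and $K\le L/32$, then
\[
\frac{c}{\log^2L}\min\Big\{\Lambda,\sqrt{\frac{t\Lambda}{K}}\Big\}
\le\mathsf E_K(n,t,L)\le480\min\Big\{\Lambda,\sqrt{\frac{t\Lambda}{K}}\Big\}.
\]
In the same range of $n,t,L$, the worst-case mean error of a uniformly random memory satisfies
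\[
\frac{c}{\log^2L}\sqrt{\frac{t\Lambda}{L}}
\le\sup_{\mathcal S(n,t)}\frac1L\sum_{\ell=L}^{2L-1}\err_\ell
\le15\sqrt{\frac{t\Lambda}{L}}.
\]
\end{corollary}

For a small constant accuracy and large $t$, a random memory of order $t$ thus suffices on average, whatever $n$ is. A prescribed memory between $t$ and $t^2\log n$, up to a logarithm, does not suffice for the whole class.

\begin{example}[Two cells]\label{ex:two}
Take $n=2$, $t$ large and $\ell=\lfloor t^2/\log t\rfloor$. The system of Theorem~\ref{thm:one} has a constant error at a horizon $k\ge\ell$. Its consecutive outputs agree with probability at least $1/25$, because of the displays, and differ with probability at least $1/10$, because of the links. These bounds survive the output noise added in the proof. The memoryless abstraction is therefore a symmetric two-state chain whose second eigenvalue has modulus at most $0.92$. At the same horizon its error is at most $0.92^k+2^{-\lfloor k/t\rfloor}$, which tends to zero with $t$.
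\end{example}

\begin{remark}
We neither use nor verify the spectral hypothesis of \cite[Assumption~4]{Banse}, and our examples are not reversible. They limit every possible analysis of the algorithm on $\mathcal S(n,t)$, and are not offered as counterexamples to the theorems of \cite{Banse}. The transition probabilities are exact, so sampling plays no role in the error.
\end{remark}

\section{Conclusions and further work}\label{sec:conclusion}

Under a Doeblin condition and a bounded initial density, memory-dependent abstractions have guarantees that are uniform over the horizons $k\ge\ell$ and vanish as the memory grows. For $C\le t\le L\le n^{t/C}$, these guarantees are optimal up to logarithms, both for prescribed and for random memories.

Three questions remain. The first is whether the logarithmic gaps can be closed. The second is the rate for fixed $n$ and $t$ as $\ell\to\infty$, where our lower bounds do not apply. The third is how the rates change for reversible systems, or for systems that are only geometrically ergodic, such as the linear Gaussian example of \cite{Banse}.

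\appendix
\section{Proofs}\label{sec:proofs}

The upper bounds rest on the next lemma. It measures how much an old block of outputs can bias a martingale that ignores it. The second estimate is linear in the informations, because the bias must pass through an intermediate state $X_s$ and pays a square root on each side.

\begin{lemma}\label{lem:core}
Let $a<b\le s<\ell\le u_1$, $O=Y_a^{b-1}$ and $\mathcal G_u=\sigma(Y_b^u)$. Let $(M_u)_{\ell-1\le u\le u_1}$ be a $(\mathcal G_u)$-martingale with $|M_u|\le\frac12$, and put $D_u=M_u-M_{u-1}$. Let each $\psi_{u-1}$ be a function of $Y_a^{u-1}$ with values in an interval of length $\omega$. Then $\Delta=\sum_{u=\ell}^{u_1}|\E[\psi_{u-1}D_u]|$ satisfies
\begin{align}
\Delta&\le\frac\omega2\Big(\sum_{u=\ell}^{u_1}I(Y_u;O\,|\,\mathcal G_{u-1})\Big)^{1/2},\label{eq:first}\\
\Delta&\le\omega\Big(\frac98\,I(O;X_s\,|\,\mathcal G_{\ell-1})+6\sum_{u=\ell}^{u_1}I(Y_u;X_s\,|\,\mathcal G_{u-1})\Big).\label{eq:second}
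\end{align}
\end{lemma}

\begin{proof}
Let $\Xi$ be either $O$ or $X_s$, and put $\mathcal H_u=\mathcal G_u\vee\sigma(\Xi)$. Let $r$ and $r'$ be the conditional laws of $Y_u$ given $\mathcal G_{u-1}$ and $\mathcal H_{u-1}$. Define
\[
\beta_u=\E[D_u|\mathcal H_{u-1}],\quad
\varsigma_u^2=\E[D_u^2|\mathcal G_{u-1}],\quad
\bar\varsigma_u^2=\E[D_u^2|\mathcal H_{u-1}],\quad
\delta_u^2=\sum_y\big(\sqrt{r'(y)}-\sqrt{r(y)}\big)^2.
\]
Since $\delta_u^2$ is at most the relative entropy of $r'$ with respect to $r$, we have $\E\delta_u^2\le I(Y_u;\Xi|\mathcal G_{u-1})$. Viewing $D_u$ as a function of its last letter, $\beta_u=\sum_yD_u(y)(r'(y)-r(y))$. Write $r'-r$ as $(\sqrt{r'}+\sqrt r)(\sqrt{r'}-\sqrt r)$, or as $2\sqrt{r'}(\sqrt{r'}-\sqrt r)-(\sqrt{r'}-\sqrt r)^2$. Cauchy--Schwarz and $|D_u|\le1$ give
\begin{equation}\label{eq:beta}
|\beta_u|\le(\varsigma_u+\bar\varsigma_u)\delta_u,\qquad|\beta_u|\le2\bar\varsigma_u\delta_u+\delta_u^2.
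\end{equation}

Take $\Xi=O$. Subtracting from $\psi_{u-1}$ the midpoint of its interval gives $\Delta\le\frac\omega2\sum_u\E|\beta_u|$. Also $\sum_u\E\varsigma_u^2=\sum_u\E\bar\varsigma_u^2=\sum_u\E D_u^2\le\frac14$. The first bound in \eqref{eq:beta} and Cauchy--Schwarz yield \eqref{eq:first}.

Now take $\Xi=X_s$. By the Markov property at time $s$, the conditional law $p$ of $O$ given $\mathcal H_u$ is the same for all $u\ge\ell-1$. In particular, $O$ and $Y_u$ are independent given $\mathcal H_{u-1}$. Let $p_u=\E[p|\mathcal G_u]$, which is the conditional law of $O$ given $\mathcal G_u$. Since $\E[\beta_u|\mathcal G_{u-1}]=0$,
\[
|\E[\psi_{u-1}D_u]|
=\big|\E\big[(\E[\psi_{u-1}|\mathcal H_{u-1}]-\E[\psi_{u-1}|\mathcal G_{u-1}])\beta_u\big]\big|
\le\omega\,\E[w_u|\beta_u|],
\]
where $w_u=\max_{\ell-1\le v<u}\TV(p,p_v)$. The variables $w_u$ are nondecreasing, at most one, and $\mathcal H_{u-1}$-measurable. With $A=\TV(p,p_{\ell-1})$, we have $\TV(p,p_v)\le A+\E[A|\mathcal G_v]$. The inequalities of Doob and Pinsker give
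\[
\E w_{u_1}^2\le9\,\E A^2\le\tfrac92I(O;X_s|\mathcal G_{\ell-1}).
\]
Put $\Sigma_1=\sum_u\E[w_u|\beta_u|]$ and $\Sigma_2=\sum_u\E[w_u^2D_u^2]$. The second bound in \eqref{eq:beta} gives $w_u|\beta_u|\le\frac12w_u^2\bar\varsigma_u^2+3\delta_u^2$, so $\Sigma_1\le\frac12\Sigma_2+3\sum_u\E\delta_u^2$.

Next, $D_u^2=M_u^2-M_{u-1}^2-2M_{u-1}D_u$. Summation by parts gives $\sum_uw_u^2(M_u^2-M_{u-1}^2)\le\frac14w_{u_1}^2$. Conditioning on $\mathcal H_{u-1}$ gives $2|\E[w_u^2M_{u-1}D_u]|\le\E[w_u|\beta_u|]$. Hence $\Sigma_2\le\frac14\E w_{u_1}^2+\Sigma_1$. Combining the two inequalities, $\Sigma_1\le\frac14\E w_{u_1}^2+6\sum_u\E\delta_u^2$, which proves \eqref{eq:second}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:info}}

Write $\tau_t=\frac12\mu+\frac12\tau'$, where the kernel $\tau'$ preserves $\mu$. Iterating gives the lower bound on $\lambda_k$. A kernel that preserves $\mu$ acts on densities as a conditional expectation, so it does not enlarge their range. Every $t$ steps therefore halve the length of the range. This proves (a).

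The law of $(X_0,X_t)$ is an equal mixture of $\mu\otimes\mu$ and another coupling of $\mu$ with itself. Let $B$ be a fair coin that selects the component, and continue the chain from $X_t$. Then $B$ is independent of $(X_u)_{u\ge t}$, so for $N\ge t$,
\[
I(X_0;Y_t^N)\le I(X_0;Y_t^N|B)\le\tfrac12I(X_t;Y_t^N)\le\tfrac12I(X_0;Y_0^N).
\]
Since $I(X_0;Y_0^N)\le t\log n+I(X_0;Y_t^N)$, we obtain $I(X_0;Y_0^N)\le\mathcal I$.

Let $\iota_j=\mathsf H(Y_j|Y_0^{j-1})-\mathsf H(Y_j|X_0,Y_0^{j-1})$. The first term is nonincreasing in $j$. The second is nondecreasing, as one sees by conditioning also on $X_1$. By the chain rule $\sum_{j\ge0}\iota_j\le\mathcal I$, and so $\iota_j\le\mathcal I/(j+1)$. The Markov property gives $I(Y_u;X_s|Y_b^{u-1})\le\iota_{u-s}$, which is the first inequality in (b).

The mixture representation is symmetric in time, so the same argument applies to the reversed chain. It gives $I(Y_j;X_s|Y_{j+1}^u)\le\mathcal I/(s-j+1)$. Summing over $a\le j<b$ proves the second inequality. \hfill$\square$

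\subsection{Proof of Proposition~\ref{prop:mix}}

Start from any state. The next cycle starts at a time $s_1\in[1,20m]$. Let $T=140m$ and $0\le i<20m$. Then $x=T-i-s_1$ lies in $(100m,140m)$.

With probability at least $40^{-7}$, each of $R_1,\dots,R_7$ is within $m/4$ of $x/8$. In that case $x-R_1-\dots-R_7$ is within $7m/4$ of $x/8$, and is an admissible length. Hence $s_9=T-i$ has probability at least $40^{-7}/(10m)\ge40^{-7}/\bar R$.

The variables $(b_9,\xi_9,b_{10},\xi_{10},\sigma_9,R_9)$ have their original law and are independent of $s_9$. Thus $\tau_T\ge40^{-7}\mu$ from every state. Iterating $40^7$ times gives the minorant $(1-e^{-1})\mu$, so $C_0=140\cdot40^7$ works. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:echo}}

Call a word \emph{legal} if it has positive stationary probability.

\emph{Step 1: legal words can be parsed.} We claim that a legal word of length at least $100m$ determines which of its positions lie in displays and which lie in links.

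A link never contains three equal consecutive signs. Its first two signs differ, and so do its last two. Hence a run of at least three equal signs is a display, extended by at most one letter on each side. Every link begins with $\pm(1,-1,-1,1)$. So the sign pattern $(x,x,x,-x,-x)$ marks a link starting at its third letter, and $(x,x,x,-x,x)$ marks a link starting at its fourth. One of these patterns occurs in every cycle, and so the word locates one link.

Reading to the right, the first codeword of each link gives its sign, its length and all its remaining letters. Reading to the left, the second codeword gives the same data. If the word ends inside such a codeword, the remaining positions belong to that link. Displays have length $m$. This proves the claim.

\emph{Step 2: reduction to two bits.} Start the abstraction from the stationary law. Its law on words is
\begin{equation}\label{eq:word}
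\tilde\Prob(y_0^k)=\Prob(y_0^\ell)\prod_{u=\ell+1}^k\frac{\Prob(y_{u-\ell}^u)}{\Prob(y_{u-\ell}^{u-1})}.
\end{equation}
Since $v_0=1+\sgn h$ and $\E\sgn Y_0=0$, we have $\int\sgn h\,\mathrm d\tilde\lambda_{\ell,k}=\tilde\E[\sgn y_0\sgn y_k]$. Likewise, $\int\sgn h\,\mathrm d\lambda_k=\E[\sgn Y_0\sgn Y_k]$. The latter is zero, because given $(s_j)$ the two signs are independent and uniform.

If $\tilde\Prob(y)>0$, then all subwords of $y$ of length $\ell+1$ are legal, and by Step~1 their parsings agree on overlaps. Negating a maximal link segment of $y$ preserves the parsing and every factor in \eqref{eq:word}, since it amounts to negating one $\sigma_j$. Apply this involution to the last segment when position $k$ lies in a link. Otherwise, apply it to the first segment when position $0$ lies in a link. All these words cancel in $\tilde\E[\sgn y_0\sgn y_k]$.

In each remaining word, positions $0$ and $k$ lie in displays. Let $s\in(k-m,k]$ be the start of the last display. Since $s-2m\le\ell$, the prefix $y_0^\ell$ contains the first codeword of the preceding link. By Step~1, every letter $y_u$ with $\ell<u\le k$ and $u\ne s$ is forced by the preceding $\ell$ letters. Therefore $y_k=y_s$ and
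\[
\tilde\Prob(y)=\Prob(y_0^{s-1})\,\Prob(y_s\,|\,y_{s-\ell}^{s-1}).
\]
The prefixes $y_0^{s-1}$ that occur are exactly those emitted on $\mathcal A_k\cap\{s_{N(k)}=s\}$.

On this event, write $N=N(k)$. As $m<s-\ell\le2m$, the window $Y_{s-\ell}^{s-1}$ begins inside the first codeword of link $0$. It therefore determines, and is determined by, the times $s_0,\dots,s_N$ together with
\[
\mathcal W=(b_1,\dots,b_{N-1},\ \sigma_0,\dots,\sigma_{N-1},\ \hat Z_0,\dots,\hat Z_{N-1}).
\]
Let $\E'$ denote expectation given all the times $(s_j)$. We have shown that
\begin{equation}\label{eq:reduce}
\tilde\E[\sgn y_0\sgn y_k]=\E\Big[\chi_{\mathcal A_k}\,\E'\big[b_0\,\E'[b_N|\mathcal W]\big]\Big].
\end{equation}

\emph{Step 3: the calculation without rounding.} Fix $(s_j)$. Let $\mathcal X$ be $\mathcal W$ with each $\hat Z_j$ replaced by $Z_j$. Put $\zeta_j=U^{-s_j}\xi_j$ and $S_j=\nu_j\nu_j^\top+\kappa\Id$. Knowing $Z_0,\dots,Z_{N-1}$ is equivalent to knowing the vectors
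\[
z_j=\zeta_j-\zeta_0=\sum_{0\le i<j}U^{-s_i}Z_i,\qquad0\le j\le N.
\]
By \eqref{eq:density}, the conditional density of $(b_0,b_N,\zeta_0)$ given $\mathcal X$ is proportional to
\[
\exp\sum_{j=0}^N\Big(b_j\langle\nu_j,z_j+\zeta_0\rangle-\tfrac12\langle z_j+\zeta_0,S_j(z_j+\zeta_0)\rangle\Big).
\]
We integrate over $\zeta_0$, using $\sum_jS_j=H_N$. The conditional law $\pi$ of $(b_0,b_N)$ is proportional to $\exp(\alpha b_0+\beta b_N+J_Nb_0b_N)$, where
\[
\alpha=\langle\nu_0,H_N^{-1}\varrho\rangle,\qquad
\beta=\langle\nu_N,z_N+H_N^{-1}\varrho\rangle,\qquad
\varrho=\sum_{0<j<N}b_j\nu_j-\sum_{j=0}^NS_jz_j.
\]
The conditional covariance of the two bits is $4(\pi_{++}\pi_{--}-\pi_{+-}\pi_{-+})$, and $\pi_{++}\pi_{--}=e^{4J_N}\pi_{+-}\pi_{-+}$. If $J_N\ge0$, the covariance is thus at least $16J_N\pi_{+-}\pi_{-+}$ and at most $16J_N\pi_{++}\pi_{--}\le4J_N$.

Given $\mathcal X$ and $\zeta_0$, the two bits are independent, with laws $e^{bx_j}/(2\cosh x_j)$, where $x_j=\langle\nu_j,\zeta_j\rangle$. The variables $x_0$ and $x_N$ are independent, and each is an equal mixture of $\mathcal N(\pm v,v)$ with $v=1/(1+\kappa)\le1$. Hence $\E'[1/\cosh x_j]=e^{-v/2}$. Concavity of the geometric mean gives
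\[
\E'\sqrt{\pi_{+-}\pi_{-+}}\ge\E'\frac1{4\cosh x_0\cosh x_N}\ge\frac1{4e}.
\]
So $\E'[\pi_{+-}\pi_{-+}]\ge e^{-2}/16$. If $J_N<0$, exchange the roles of the two products. In both cases the mean conditional covariance equals $wJ_N$ with $w\in[e^{-2},4]$. Since $\E'[b_0b_N]=0$,
\begin{equation}\label{eq:gauss}
\E'\big[b_0\,\E'[b_N|\mathcal X]\big]=-wJ_N.
\end{equation}

\emph{Step 4: rounding.} Each coordinate of $Z_j$ has second moment at most $2(1+1/\kappa)\le4d$, and $N\le L$. The probability that some coordinate leaves $[-L^3,L^3]$ is at most $8d^2NL^{-6}\le L^{-3}$. Otherwise, replacing every $Z_i$ by $\hat Z_i$ moves each $z_j$ by at most $L^{-4}$. Since $\|H_N^{-1}\|\le1/((N+1)\kappa)$ and $\|S_j\|=1+\kappa$, it moves $\alpha$ and $\beta$ by at most $(2+1/\kappa)L^{-4}\le L^{-3}$.

The partial derivatives of $\E'[b_N|\mathcal X]$ in $\alpha$ and $\beta$ are covariances of signs, so their moduli are at most one. Thus $\E'[b_N|\mathcal X]$ is within $4L^{-3}$, in the $1$-norm, of a function of $\mathcal W$. It is then within $8L^{-3}$ of its conditional expectation $\E'[b_N|\mathcal W]$. With \eqref{eq:reduce} and \eqref{eq:gauss}, this proves the proposition. \hfill$\square$

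\subsection{Proof of Theorem~\ref{thm:upper}}

Put $V=\|v_0\|_\infty\ge1$. Fix $k\ge\ell$ and a set $B$ of letters, and let $g=\chi_B(Y_k)-\frac12$. For $0\le a\le\ell/2$ and $u\ge\ell-1$, let $E_u^a$ be the conditional expectation given $Y_{\max\{a,u-\ell+1\}}^u$. Define
\[
\phi_u^a=E_u^a\cdots E_{\ell-1}^av_0(X_0),\qquad\Phi(a)=\E[\phi_k^ag].
\]
By \eqref{eq:phi}, $\TV(\tilde\lambda_{\ell,k},\mu)$ is the maximum over $B$ of $|\Phi(0)-\E g|$. By the Markov property, $\phi_{\ell-1}^a=E_{\ell-1}^av_a(X_a)$. Lemma~\ref{lem:info}(a) then shows that all $\phi_u^a$ take values in an interval of length $V2^{-\lfloor a/t\rfloor}$ that contains $1$.

\emph{Erasing one block.} Let $a<b\le\ell/2$ and $M_u=E_u^b\cdots E_k^bg$. Since $E_u^aM_u=M_u$, we have $\E[\phi_u^aM_u]=\E[\phi_{u-1}^aM_u]$ for $u\ge\ell$. Also $\E[\phi_{\ell-1}^aM_{\ell-1}]=\E[v_0(X_0)M_{\ell-1}]=\Phi(b)$. Telescoping gives
\begin{equation}\label{eq:erase}
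\Phi(a)-\Phi(b)=\sum_{u=\ell}^k\E[\phi_{u-1}^a(M_u-M_{u-1})].
\end{equation}
The terms with $u\ge\ell+b$ vanish, because then $E_{u-1}^a=E_{u-1}^b$. Up to time $u_1=\min\{k,\ell+b-1\}$, the process $M_u$ is a martingale for $\sigma(Y_b^u)$. So Lemma~\ref{lem:core} applies to \eqref{eq:erase}, with at most $b$ terms.

We use $a=it$ and $b=(i+1)t$ for $0\le i<q=\lfloor\ell/(2t)\rfloor$. At the end, $|\Phi(qt)-\E g|\le\frac12V2^{-q}\le Vt/\ell$. Moreover, $\TV(\lambda_k,\mu)\le2^{-\lfloor\ell/t\rfloor}\le t/\ell$. Thus
\begin{equation}\label{eq:sum}
\err_\ell\le\frac{2Vt}\ell+\sum_{i<q}\sup_{k,B}\big|\Phi(it)-\Phi((i+1)t)\big|.
\end{equation}

\emph{The supremum.} Apply \eqref{eq:second} with $s=\lfloor3\ell/4\rfloor$. Both denominators in Lemma~\ref{lem:info}(b) are at least $\ell/4$. The $i$-th term of \eqref{eq:sum} is therefore at most
\[
V2^{-i}\Big(\frac98t+6(i+1)t\Big)\frac{4\mathcal I}\ell\le58\,V\,2^{-i}(i+1)\frac{t^2\log n}\ell.
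\]
As $\sum_i2^{-i}(i+1)=4$, we get $\err_\ell\le240Vt^2\log n/\ell$. Together with $\err_\ell\le1$, this proves the first inequality.

\emph{The sum of squares when $\Lambda<1$.} By \eqref{eq:first}, the $i$-th term of \eqref{eq:sum} is at most $\frac12V2^{-i}\sqrt{I_{i,\ell}}$, where
\[
I_{i,\ell}=\sum_{u=\ell}^{\ell+b-1}I(Y_u;Y_a^{b-1}\,|\,Y_b^{u-1}).
\]
This term occurs only when $\ell\ge2b$. Let $L'=\max\{L,2b\}$. The chain rule, the Markov property and Lemma~\ref{lem:info}(b) give
\[
\sum_{\ell\ge L'}I_{i,\ell}\le b\,I(Y_a^{b-1};X_{L'-1}\,|\,Y_b^{L'-1})\le\frac{2bt\,\mathcal I}L=4(i+1)\,t\Lambda.
\]
Now $\sum_i2^{-i}\sqrt{i+1}\le3$ and $\sum_{\ell\ge L}\ell^{-2}\le2/L$. Minkowski's inequality yields
\[
\Big(\sum_{\ell\ge L}\err_\ell^2\Big)^{1/2}\le2Vt\sqrt{2/L}+3V\sqrt{t\Lambda}\le7V\sqrt{t\Lambda}.
\]

\emph{The sum of squares when $\Lambda=1$.} Let $f=v_0(X_0)$ and $e_u=\phi_u-E_u^0f$, and put
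\[
D_{j,\ell}=\E[f|Y_j^{j+\ell}]-\E[f|Y_j^{j+\ell-1}].
\]
Then $e_{\ell-1}=0$ and $e_u=E_u^0(e_{u-1}-D_{u-\ell,\ell})$. The two terms in parentheses are orthogonal, so $\E e_k^2\le\sum_{j\ge0}\E D_{j,\ell}^2$. For fixed $j$, the $D_{j,\ell}$ are martingale increments in $\ell$. Hence
\[
\sum_\ell\E D_{j,\ell}^2\le\operatorname{Var}v_j(X_j)\le\tfrac14V^24^{-\lfloor j/t\rfloor},
\qquad\text{and so}\qquad
\sum_\ell\sup_k\E e_k^2\le V^2t/3.
\]
Let $\bar\lambda_k=\sum_i\lambda_k(A_i)\mu(\cdot\,|A_i)$. Then $\TV(\bar\lambda_k,\tilde\lambda_{\ell,k})\le\frac12\E|e_k|$. Both $\lambda_k$ and $\bar\lambda_k$ dominate $(1-2^{-\lfloor\ell/t\rfloor})\mu$, so their distance is at most $2^{-\lfloor\ell/t\rfloor}$. Therefore
\[
\Big(\sum_{\ell\ge1}\err_\ell^2\Big)^{1/2}\le\sqrt{4t/3}+\tfrac12V\sqrt{t/3}\le2V\sqrt t.
\]
This completes the proof. \hfill$\square$

\subsection{Common setting for the lower bounds}\label{sec:common}

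We use the system of Section~\ref{sec:echo} with $m=\lfloor t/C_1\rfloor$, where $C_1\ge C_0$ is an absolute constant and $C$ is large compared with $C_1$. The hypotheses $C\le t\le L\le n^{t/C}$ ensure $m\ge5$ and $L\ge100m$. They also make both $L/m$ and $m\log n/\log L$ as large as we need.

Let $L\le\ell<2L$ and $k=\ell+2m$. Displays have stationary mass at least $1/20$, and $k\ge t$. So Proposition~\ref{prop:mix} gives
\begin{equation}\label{eq:prob}
\Prob(\mathcal A_k)\ge1/800.
\end{equation}
Suppose that time $0$ lies in a display. Then $L/(20m)\le N(k)+1\le L/(4m)$. With $\eta_N=(N+1)\kappa$ and $\eta=\kappa L/(20m)$, this reads
\begin{equation}\label{eq:eta}
\eta\le\eta_{N(k)}\le5\eta.
\end{equation}

We shall choose an integer $P$ with $2(k+m)\le P\le8L$, a set $\Omega\subset[4d]$ of size $d$, and probability weights $p_r\le3/d$ on $\Omega$. On $\mathbb C^\Omega$, let $U$ multiply coordinate $r$ by $e^{2\pi\mathrm ir/P}$, and let $\nu=(\sqrt{p_r})_r$. Then
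\[
\langle\nu_i,\nu_j\rangle=\gamma(s_j-s_i),\qquad\gamma(s)=\sum_{r\in\Omega}p_r\cos(2\pi rs/P).
\]
The times $s_0,\dots,s_{N(k)}$ are $10m$ apart and lie in an interval of length $P/2$. The points $s_j/P$ are therefore $(10m/P)$-separated modulo one. Since $\langle\nu_j,\theta\rangle=\operatorname{Re}\sum_r\sqrt{p_r}\,\theta_re^{2\pi\mathrm irs_j/P}$, the large sieve and \eqref{eq:param} give
\begin{equation}\label{eq:sieve}
\|G_{N(k)}\|\le\frac3d\Big(4d+\frac P{10m}\Big)\le B,\qquad B:=\frac{3L}{md}.
\end{equation}

Finally, we explain how to obtain a system in $\mathcal S(n,t)$. If $n$ is odd, add a letter $0$ of sign zero. Replace each output, independently with a small probability, by a uniform letter. The noise is stored in a state coordinate that is redrawn at every step, so Assumption~\ref{ass:mix} is preserved. Keep $v_0=1+\sgn h$, with the new output $h$. All words now have positive probability.

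As the noise tends to zero, \eqref{eq:word} converges for each word that has positive probability in the noiseless abstraction. These words have total mass one, so the whole law converges. The integral in Proposition~\ref{prop:echo} therefore converges for each of the finitely many $\ell\in[L,2L)$. Half its modulus is a lower bound on $\err_\ell$. It thus suffices to bound that integral for the noiseless system.

\subsection{Proof of Theorem~\ref{thm:one}}

Take $L=\ell$, and let $d$ be the largest integer allowed by \eqref{eq:param}. Choose
\[
P=4k,\qquad\Omega=\{4,8,\dots,4d\},\qquad p_r=1/d,\qquad\kappa=120/d.
\]
Then $\eta=2B$. On $\mathcal A_k$, with $N=N(k)$, we have $|s_N-s_0-k|<m$. Since $\gamma$ has period $k$,
\[
\langle\nu_0,\nu_N\rangle\ge\cos(2\pi dm/k)\ge\cos(\pi/10)\ge4/5.
\]
By \eqref{eq:eta} and \eqref{eq:sieve}, the spectrum of $H_N$ lies in $[\eta_N,\frac32\eta_N]$. Hence $\|H_N^{-1}-\eta_N^{-1}\Id\|\le1/(3\eta_N)$, and
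\[
J_N\ge\frac{4/5-1/3}{5\eta}\ge\frac{md}{75L}.
\]
Proposition~\ref{prop:echo} and \eqref{eq:prob} give $\err_\ell\ge c\,md/L$ once $C$ is large. The choices of $m$ and $d$ give the stated bound. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:many}}

Let $\varepsilon\le1/20$ be a small absolute constant, chosen in Step~3 independently of $C_1$ and $C$. Let $d$, and then $q$, be the largest powers of two such that
\[
d\le\min\Big\{\frac{\varepsilon L}m,\frac{m\log n}{84\log L}\Big\},\qquad
q\le\min\Big\{\frac d{16},\frac L{32K}\Big\}.
\]
Taking $C_1$ and then $C$ large, we may assume $d\ge72^2$. Put
\[
d'=d/q,\qquad P=8L,\qquad\kappa=\frac{60\log_2L}{\varepsilon d}.
\]
Then $B\log_2L=\varepsilon\eta$. Let $\mathcal K$ be the set of integers in $[L+2m,2L+2m)$.

\emph{Step 1: choice of the weights.} We make $|\gamma|$ large at many points of $\mathcal K$. Let $Q_1,Q_2$ be the Rudin--Shapiro polynomials of degree $d'-1$, and consider the four polynomials
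\[
f(z)=z^j\,Q_i(z)\sum_{u=0}^{q-1}z^{ud'},\qquad i,j\in\{1,2\}.
\]
Each has coefficients $a_r=\pm1$ on $\Omega=\{j,\dots,j+d-1\}$, and no others.

Consider the integers $k\in\mathcal K$ for which $d'k/P$ is within $1/(2q)$ of an integer. This condition defines intervals of length $8L/d$, repeated with period $8L/d'$. Since $d'\ge16$, there are at least $(d'/8-1)\lfloor8L/d\rfloor\ge L/(4q)$ such integers.

For such a $k$, put $z=e^{2\pi\mathrm ik/P}$. The geometric sum has modulus at least $q/2$, and one of the $|Q_i(z)|$ is at least $\sqrt{d'}$. Moreover $\arg z\in[\pi/4,3\pi/4]$. For any complex $x$, one of $zx$ and $z^2x$ therefore has a real part of modulus at least $\sin(\pi/8)|x|\ge|x|/3$. Consequently, one fixed choice of $f$ satisfies $|\operatorname{Re}f(z)|\ge\sqrt{dq}/6$ for all $k$ in a set $\mathcal K_0\subset\mathcal K$ of size at least $L/(16q)$.

For this $f$, let $p_r=(2+a_r)/\sum_{r'\in\Omega}(2+a_{r'})$. The denominator lies in $[d,3d]$, so $p_r\le3/d$. Also $|\sum_{r\in\Omega}z^r|\le1/\sin(\pi/8)<3$. Hence
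\begin{equation}\label{eq:large}
|\gamma(k)|\ge\frac{\sqrt{dq}/6-6}{3d}\ge\frac1{36}\sqrt{\frac qd}\qquad(k\in\mathcal K_0).
\end{equation}

\emph{Step 2: the echo follows $\gamma$.} A pointwise comparison of $H_N^{-1}$ with $\eta_N^{-1}\Id$ is too coarse for \eqref{eq:large}, so we compare them in mean square over $N$. Fix $(s_j)$ with time $0$ in a display. Let $\Gamma$ be the Gram matrix of the vectors $\nu_j$, $0\le j\le N(\max\mathcal K)$. It has at most $L/4$ rows. By \eqref{eq:sieve}, $\|\Gamma\|\le B$, and its row $0$ has norm at most $\sqrt B$.

Define $M_0=\Id$ and $M_i=\mathcal T(\Gamma M_{i-1})$. The truncation bound gives $\|M_i\|\le(B\log_2L)^i=(\varepsilon\eta)^i$. For $i\ge1$,
\[
\langle\nu_0,G_N^i\nu_N\rangle=\sum_{j_1,\dots,j_i\le N}\Gamma_{0j_1}\Gamma_{j_1j_2}\cdots\Gamma_{j_iN}=(\Gamma M_i)_{0N}.
\]
As a vector indexed by $N$, this has norm at most $\sqrt B(\varepsilon\eta)^i$. For $N=N(k)$ with $k\in\mathcal K$, the Neumann series gives
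\[
J_N-\frac{\Gamma_{0N}}{\eta_N}=\sum_{i\ge1}(-1)^i\eta_N^{-i-1}(\Gamma M_i)_{0N}.
\]
Each display contains $m$ times. By \eqref{eq:eta} and Minkowski's inequality,
\begin{equation}\label{eq:neumann}
\Big(\sum_{k\in\mathcal K}\chi_{\mathcal A_k}\Big|J_{N(k)}-\frac{\Gamma_{0N(k)}}{\eta_{N(k)}}\Big|^2\Big)^{1/2}
\le\frac{2\varepsilon\sqrt{mB}}\eta\le\frac{4\varepsilon}\eta\sqrt{\frac Ld}.
\end{equation}

On $\mathcal A_k$ we have $|s_{N(k)}-s_0-k|<m$, and so
\[
|\Gamma_{0N(k)}-\gamma(k)|\le\delta_k:=\sum_{u=-m}^{m-1}|\gamma(k+u+1)-\gamma(k+u)|.
\]
Parseval's identity modulo $P$, together with $2\pi r/P\le\pi d/L$ and $\sum_rp_r^2\le3/d$, gives
\begin{equation}\label{eq:jitter}
\Big(\sum_{k\in\mathcal K}\delta_k^2\Big)^{1/2}\le2m\cdot\frac{\pi d}L\sqrt{\frac{24L}d}\le31\,\varepsilon\sqrt{\frac Ld}.
\end{equation}

\emph{Step 3: counting.} With $w$ as in Proposition~\ref{prop:echo}, write
\[
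\E[\chi_{\mathcal A_k}wJ_{N(k)}]=\gamma(k)\,\E[\chi_{\mathcal A_k}w/\eta_{N(k)}]+\rho_k.
\]
By \eqref{eq:prob} and \eqref{eq:eta}, the coefficient of $\gamma(k)$ is at least $c_1/\eta$, where $c_1=e^{-2}/4000$. By \eqref{eq:neumann}, \eqref{eq:jitter}, $w\le4$ and Minkowski's inequality,
\[
\Big(\sum_{k\in\mathcal K}\rho_k^2\Big)^{1/2}\le\frac{140\,\varepsilon}\eta\sqrt{\frac Ld}.
\]
So at most $(72\cdot140\,\varepsilon/c_1)^2L/q$ values of $k$ have $|\rho_k|>\frac{c_1}{72\eta}\sqrt{q/d}$. Choose $\varepsilon$ so that this number is at most $L/(32q)$.

At least $L/(32q)\ge K$ points of $\mathcal K_0$ remain. For each of them, \eqref{eq:large} and Proposition~\ref{prop:echo} show that the memory $\ell=k-2m$ satisfies
\[
\err_\ell\ge\frac{c_1}{144\eta}\sqrt{\frac qd}-4L^{-3}\ge c_2\frac{m\sqrt{dq}}{L\log L}
\ge\frac{c_3}{\log L}\min\Big\{\frac{md}L,\sqrt{\frac mK\cdot\frac{md}L}\Big\}.
\]
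Here $c_2$ and $c_3$ are absolute constants, and the last step uses the choice of $q$. Finally, $m\ge t/(2C_1)$, and $md/L\ge c_4\Lambda/\log L$ for an absolute constant $c_4$. The theorem follows. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:main}}

On $\mathcal S(n,t)$, Theorem~\ref{thm:upper} gives $\sup_{\ell\ge L}\err_\ell\le480\Lambda$ and $\sum_{\ell\ge L}\err_\ell^2\le200\,t\Lambda$. The $K$-th largest error is thus at most $\min\{480\Lambda,\sqrt{200\,t\Lambda/K}\}$. By Cauchy--Schwarz, the mean error is at most $\sqrt{200\,t\Lambda/L}$.

The first lower bound is Theorem~\ref{thm:many}. For the second, apply that theorem with $K=\lfloor L/32\rfloor$, and note that $\Lambda\ge t/L$ in the stated range. \hfill$\square$

\end{document}
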